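\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Asymptotic selection without convexity: a Tikhonov regularized inertial
primal-dual dynamical system selects by $\|x\|^2-\|\lambda\|^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
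Zhu, Hu and Fang proved that, for a linearly constrained convex problem, a slowly
damped inertial primal-dual system with a Tikhonov term in both variables converges
to the primal-dual solution of minimal norm. We ask which Karush--Kuhn--Tucker (KKT)
pair the same system selects when the objective is not convex. We show that the
criterion is $\|x\|^2-\|\lambda\|^2$. For smooth objectives, under a weak
{\L}ojasiewicz condition or slow enough regularization, precompact trajectories
approach in time average the stationary points of this function on the KKT set. In
finite dimension, its isolated local minimizers among local solutions attract open
sets of trajectories. We also obtain a global strong convergence theorem in Hilbert
spaces. As a consequence, changing the objective only outside the feasible set can
make every trajectory converge to a prescribed solution, or to the KKT pair of
\emph{maximal} norm.
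\end{abstract}

\noindent\textbf{Keywords:} Linearly constrained nonconvex optimization; Inertial
primal-dual dynamical system; Tikhonov regularization; Slow damping; Selection
principle; Strong convergence.

\section{Introduction}

Let $A:\X\to\Y$ be a bounded linear operator between real Hilbert spaces, let
$b\in\Y$, and let $f:\X\to\mathbb R$ be smooth. We study the problem
\begin{equation}\label{P}
\min_{x\in\X} f(x)\quad\text{s.t.}\quad Ax=b.
\end{equation}
Its Lagrangian is $\mathcal L(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}$, and its KKT set is
\[
\Omega=\{(x,\lambda):\ \nabla f(x)+A^*\lambda=0,\ Ax=b\}.
\]
Our concern is the case where the KKT pairs are not isolated, so that a method has to
choose among them.

For convex $f$ and no constraint, the usual way to force a choice is a vanishing
Tikhonov term:
\[
\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0 .
\]
If $\epsilon(t)$ decays slowly, the trajectories converge strongly to the minimizer of
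minimal norm. This is due to Attouch and Czarnecki \cite{AC} for $q=0$; see Attouch et
al.\ \cite{ABCR} and L\'aszl\'o \cite{Las} for $0<q<1$.

For problem \eqref{P}, He et al.\ \cite{HHF} introduced primal-dual systems with
inertia in the primal variable only, and Chbani et al.\ \cite{CRB} added a Tikhonov
term to both equations. Zhu, Hu and Fang \cite{ZHF} extended the latter system to
\begin{equation}\label{S}
\begin{cases}
\ddot x(t)+\dfrac{\alpha}{t^q}\dot x(t)
+t^s\Big(\nabla f(x(t))+A^*\lambda(t)+\dfrac{c}{t^p}x(t)\Big)=0,\\[2mm]
\dot\lambda(t)=t^{q+s}\Big(A\big(x(t)+\theta t^q\dot x(t)\big)-b
-\dfrac{c}{t^p}\lambda(t)\Big),
\end{cases}\qquad t\ge t_0>0,
\end{equation}
where
\begin{equation}\label{par}
\alpha>0,\quad \theta>1/\alpha,\quad 0\le q<1,\quad 0<p<1-q,\quad c>0 .
\end{equation}
For convex $f$ and $p-q-1<s<1-3q$, they proved that $(x(t),\lambda(t))$ converges
strongly to the minimizer of $\|x\|^2+\|\lambda\|^2$ on $\Omega$. Their proof compares
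the trajectory with the saddle point of
\[
\mathcal L_t(x,\lambda)=\mathcal L(x,\lambda)+\frac{c}{2t^p}\big(\|x\|^2-\|\lambda\|^2\big).
\]
Later work has added variable mass and Hessian damping \cite{SGHG}, allowed general
coefficients \cite{MLX}, and reached the critical damping for a related system
\cite{LX}. All these papers assume convexity, and their selection results concern
minimal norm solutions.

Dual regularization is also used for nonconvex problems. Hajinezhad and Hong \cite{HH}
use it to approach the set of stationary points. Tang et al.\ \cite{TDBL} and Vaquero
and Cort\'es \cite{VC} use it to track a local solution from nearby initial points. As
far as we know, these and related works do not say which point of a continuum of KKT
pairs is chosen.

This leads to the following question. The regularizer in $\mathcal L_t$ is the
\emph{difference} of the two squared norms, whereas the limit in \cite{ZHF} is described
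by their \emph{sum}. Which of the two does system \eqref{S} respond to? Convex problems
cannot tell, because there $\Omega$ is a product set and $x$ and $\lambda$ are chosen
independently. Without convexity, the least norm multiplier $\Lambda(x)$ varies with the
solution $x$, and the two criteria differ. We prove that the relevant function is
\begin{equation}\label{Psi}
\Psi(x)=\tfrac12\big(\|x\|^2-\|\Lambda(x)\|^2\big).
\end{equation}
We keep the conditions \eqref{par}. Our results hold for every $s>p-2q$, and for
$-2q<s\le p-2q$ under an explicit lower bound on $\alpha$. The contributions are as
follows.

\medskip\noindent\textbf{(a)} With no convexity assumption, every precompact trajectory
approaches in time average the stationary points of $\Psi$ on the set of critical points
of \eqref{P}. In particular, every limit is such a point (Theorem \ref{T1}). In finite
dimension and for $s>p-2q$, this covers all analytic objectives, and all $C^2$ objectives
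if $p<(1-q)/2$.

\medskip\noindent\textbf{(b)} Conversely, in finite dimension an isolated local
minimizer of $\Psi$ among local solutions has a nonempty open basin of attraction
(Theorem \ref{T2}). In a Hilbert space we give conditions under which all trajectories
converge strongly to the minimizer of $\Psi$ on the solution set (Theorem \ref{T3}).

\medskip\noindent\textbf{(c)} Minimal norm selection depends on the values of $f$
outside the feasible set, which play no role in \eqref{P}. By changing these values, with
arbitrarily small negative curvature, one can make all trajectories converge to any
prescribed solution (Example \ref{Eany}). There is also a problem in $\mathbb R^2$ for
which all trajectories converge to the KKT pair of maximal norm (Example \ref{Emax}).

\medskip
The form of $\Psi$ can be guessed from two classical facts. A quadratic penalty with
weight $1/\epsilon$ lowers the optimal value by about $\frac\epsilon2\|\lambda\|^2$
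\cite{Ber}, and the first order term of a perturbation selects among minimizers
\cite{Att}. The difficulty is to prove that the dynamics follow this static picture,
since there is no longer a unique saddle point of $\mathcal L_t$ to compare with. We
construct an energy which shows that \eqref{S} is a perturbed gradient-like system for
$f+ct^{-p}\Psi$ on the feasible set. It borrows Fletcher's idea of inserting a multiplier
estimate in the Lagrangian \cite{Fle}, the penalization of the multiplier error by Di
Pillo and Grippo \cite{DG}, and the gradient-velocity term of Haraux and Jendoubi
\cite{HJ}. It also uses the combination $\lambda-\theta t^{2q+s}(Ax-b)$, which appears
in the proof of \cite[Lemma 3.2]{ZHF}.

Section 2 fixes the setting and rewrites the system. Section 3 contains the energy
estimate and the main theorems. Section 4 gives examples, and Section 5 concludes.

\section{Preliminary results}

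We assume that $A$ has closed range and $b\in\ran A$. Let $\F=\{x:Ax=b\}$, let $P$ be the
orthogonal projection onto $\ker A$, and let $B$ be the Moore--Penrose inverse of $A$. Thus
$BA=I-P$, and $AB$ is the identity on $\ran A$. Gradients of functions on $\F$ are taken in
$\ker A$. Set
\[
g=f|_{\F},\qquad S=\{u\in\F:\nabla g(u)=0\},\qquad \Lambda(x)=-B^*\nabla f(x).
\]
We have $\nabla g=P\nabla f$ and $\nabla f(x)+A^*\Lambda(x)=P\nabla f(x)$. Hence
\[
\Omega=\{(u,\Lambda(u)+\lambda_0):\ u\in S,\ \lambda_0\in\ker A^*\},
\]
and $\Lambda(u)\in\ran A$ is the least norm multiplier at $u\in S$. We regard $\Psi$ in
\eqref{Psi} as a function on $\F$, so that
\begin{equation}\label{gradPsi}
\nabla\Psi(u)=P\big(u+\nabla^2f(u)B\Lambda(u)\big).
\end{equation}
Finally, put $\kappa=\sup_{x\in\X}\|B^*\nabla^2f(x)P\|$. The map $\Lambda$ is
$\kappa$-Lipschitz on $\F$.

\begin{assumption}\label{A}
The operator $A$ has closed range and $b\in\ran A$. The function $f$ is $C^2$, and
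$\nabla^2f$ is bounded in norm by some $L>0$ and uniformly continuous on bounded sets. The
parameters satisfy \eqref{par} and one of the following:
\begin{itemize}
\item[\rm(P1)] $s>p-2q$;
\item[\rm(P2)] $s=p-2q$ and $(1-c\theta)\kappa^2<\alpha$;
\item[\rm(P3)] $-2q<s<p-2q$ and $\kappa^2<\alpha$.
\end{itemize}
\end{assumption}

Since $\nabla f$ is Lipschitz, \eqref{S} has a unique solution on $[t_0,+\infty)$ for any
value of $(x,\dot x,\lambda)$ prescribed at any time, and the flow maps are
homeomorphisms. The component of $\lambda$ in $\ker A^*$ solves
$\dot\lambda_0=-ct^{q+s-p}\lambda_0$. It tends to zero because $q+s-p>-1$, and it does not
affect the other variables. In the proofs we therefore replace $\Y$ by $\ran A$, so that
$AB=I$.

The set $S$ may be singular, so we need a suitable notion of stationarity of $\Psi$ on $S$.
Let $\Sigma$ be the set of all $\bar x\in\F$ for which there are $u_n\in\F$ and
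$\epsilon_n>0$ with
\begin{equation}\label{Sigma}
u_n\to\bar x,\qquad \epsilon_n\to0,\qquad
\frac1{\epsilon_n}\nabla g(u_n)+\nabla\Psi(u_n)\to0 .
\end{equation}
Clearly $\Sigma\subset S$. We write $\widehat\Sigma=\{(u,\Lambda(u)):u\in\Sigma\}\subset\Omega$.
In the two standard situations, points of $\Sigma$ are stationary in the usual sense.

\begin{lemma}\label{LSigma}
Let $\bar x\in\Sigma$.
\begin{itemize}
\item[\rm(i)] If $g$ is convex, then $\ip{\nabla\Psi(\bar x)}{z-\bar x}\ge0$ for all $z\in S$.
\item[\rm(ii)] Let $\dim\X<\infty$. Suppose that $S$ is a $C^1$ manifold near $\bar x$ with
$T_{\bar x}S=\ker\nabla^2g(\bar x)$ (the Morse--Bott condition). Then $\bar x$ is a critical
point of $\Psi|_S$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Divide $\ip{\nabla g(u_n)}{z-u_n}\le0$ by $\epsilon_n$ and use \eqref{Sigma}.

(ii) Let $z_n$ be a nearest point of $S$ to $u_n$, and put $w_n=u_n-z_n$ and
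$G=\nabla^2g(\bar x)$. Then $\nabla g(u_n)=Gw_n+o(\|w_n\|)$. Since $w_n\perp T_{z_n}S$ and
$T_{z_n}S\to\ker G$, there is $\gamma>0$ with $\|Gw_n\|\ge\gamma\|w_n\|$ for large $n$. By
\eqref{Sigma}, $w_n/\epsilon_n$ is bounded. Therefore
$-\nabla\Psi(\bar x)=\lim Gw_n/\epsilon_n\in\ran G=(T_{\bar x}S)^\perp$.
\end{proof}

\begin{remark}
If $f$ is convex on $\X$, then $\Omega$ is a product set and $\Lambda$ is constant on $S$. By
Lemma \ref{LSigma}(i), $\Sigma$ then contains no point other than the minimal norm solution,
in agreement with \cite{ZHF}. Adding a multiple of $\|Ax-b\|^2$ to $f$ changes neither $S$
nor $\Lambda|_\F$. So if $\Lambda$ is not constant on $S$, no such term makes $f$ convex.
\end{remark}

Some results use the following weak form of the {\L}ojasiewicz inequality.
\begin{itemize}
\item[(L)] For every $\bar x\in S$ and $\eta>0$, we have $|g(u)-g(\bar x)|\le\eta\|\nabla g(u)\|$
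for all $u\in\F$ close enough to $\bar x$.
\end{itemize}
It holds if $g$ is convex, since then $0\le g(u)-g(\bar x)\le\|\nabla g(u)\|\|u-\bar x\|$. It
also holds if $\dim\X<\infty$ and $g$ is real analytic or semialgebraic. Indeed, in that case
$|g(u)-g(\bar x)|^\vartheta\le C\|\nabla g(u)\|$ near $\bar x$ for some $\vartheta\in(0,1)$ and
$C>0$ \cite{Loj,Kur}.

For $\epsilon>0$ and $u\in\F$, define
\[
h_\epsilon(u)=P\big(\nabla f(u+\epsilon B\Lambda(u))+\epsilon u\big).
\]
This is a globally Lipschitz substitute for $\nabla g+\epsilon\nabla\Psi$.

\begin{lemma}\label{Lh}
Under Assumption \ref{A}, the following hold.
\begin{itemize}
\item[\rm(i)] $\|h_\epsilon(u)-\nabla g(u)-\epsilon Pu\|\le\epsilon\kappa\|\Lambda(u)\|$. In
particular, $\|h_\epsilon(u)-\nabla g(u)\|\le C\epsilon(1+\|u\|)$.
\item[\rm(ii)] $h_\epsilon=\nabla g+\epsilon\nabla\Psi+o(\epsilon)$ as $\epsilon\to0$, uniformly on
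bounded subsets of $\F$. The remainder is zero if $f$ is quadratic.
\end{itemize}
\end{lemma}

\begin{proof}
Both claims follow from \eqref{gradPsi} and
\[
h_\epsilon(u)=\nabla g(u)+\epsilon Pu
+\epsilon\int_0^1P\nabla^2f\big(u+\vartheta\epsilon B\Lambda(u)\big)B\Lambda(u)\,d\vartheta .\qedhere
\]
\end{proof}

We now use the time $\tau=t^{1-q}/(1-q)$, and a prime denotes $d/d\tau=t^q\,d/dt$. Put
\[
a=\alpha-qt^{q-1},\quad \beta=t^{2q+s},\quad \epsilon=ct^{-p},\quad
\omega=\beta\epsilon,\quad m=1-\theta\omega .
\]
With $r=Ax-b$, system \eqref{S} becomes
\begin{equation}\label{S2}
x''+ax'+\beta\big(\nabla f(x)+A^*\lambda+\epsilon x\big)=0,\qquad
\lambda'=\beta(r+\theta r'-\epsilon\lambda).
\end{equation}
The logarithmic derivatives of $\beta$, $\epsilon$ and $\omega$ are $O(1/\tau)$. Moreover,
\begin{equation}\label{coef}
a\to\alpha,\qquad \frac{1+\omega}{\beta}=\frac1\beta+\epsilon\to0,\qquad
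\frac1\tau=o(\epsilon),\qquad \int^{\infty}\epsilon\,d\tau=\infty .
\end{equation}
The limit $\ell$ of $\omega$ equals $+\infty$, $c$ and $0$ in cases (P1), (P2) and (P3),
respectively.

Let $u=x-Br$ be the projection of $x$ onto $\F$. Along a trajectory, $\Lambda$ without an
argument means $\Lambda(u)$, and $h$ means $h_\epsilon(u)$. Define
\[
\delta=\frac{\lambda-\Lambda}{\theta},\qquad \xi=\beta(r-\epsilon\Lambda),\qquad
\zeta=\xi-\delta,\qquad y=B^*x'=B^*Br' .
\]
Note that $\|x'\|^2=\|u'\|^2+\|Br'\|^2$, $\ip{y}{r'}=\|Br'\|^2$ and $\|\Lambda'\|\le\kappa\|u'\|$.

\begin{lemma}\label{Leq}
Put $\sigma=\frac{\beta'}{\beta}\xi-\beta\epsilon'\Lambda$ and
$\rho=\frac1\theta\big(\Lambda(u)-\Lambda(x)+\epsilon B^*x\big)$. Then
\begin{align}
\theta\delta'&=\theta\beta r'+m\delta+\zeta-\Lambda',\label{e1}\\
\theta\zeta'&=-\zeta+m(\Lambda'-\delta)+\theta\sigma,\label{e2}\\
y'&=-ay-\theta\beta(\delta+\rho),\label{e3}\\
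\|u''+au'+\beta h\|&\le L\|B\|\,\|\xi\|.\label{e4}
\end{align}
\end{lemma}

\begin{proof}
The dual equation reads $\lambda'=\theta\beta r'+\xi-\theta\omega\delta$, which gives
\eqref{e1}. Next, $\xi'=\beta r'-\omega\Lambda'+\sigma$. Multiplying by $\theta$ and
subtracting \eqref{e1} gives \eqref{e2}. Applying $B^*$ to the primal equation gives
\eqref{e3}. Applying $P$ gives $u''+au'+\beta P(\nabla f(x)+\epsilon u)=0$. Since
$x=u+\epsilon B\Lambda+B\xi/\beta$, this implies \eqref{e4}.
\end{proof}

\section{Convergence analysis}

In this section $C$ and $\gamma$ denote positive constants that may change from line to line,
and inequalities are asserted for large $\tau$. Put
\[
R=1+\|u\|,\qquad
Q=\frac1\beta\Big(\|x'\|^2+\|\delta\|^2+\frac{\|\zeta\|^2}{1+\omega}\Big),\qquad
\Delta=Q+\epsilon\|\delta\|^2+\|h\|^2 .
\]
Since $\|\Lambda\|\le CR$ and $\|\xi\|^2\le2(1+\omega)\beta Q$, we have
\begin{equation}\label{r}
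\|r\|^2\le C\Big(\big(\beta^{-1}+\epsilon\big)Q+\epsilon^2R^2\Big).
\end{equation}
All our results rest on the next lemma, which uses no convexity.

\begin{lemma}\label{LW}
Suppose that Assumption \ref{A} holds. There are constants $k_0,k_1,k_3>0$ and
$k_2\in\mathbb R$ such that, with
\[
K=\frac{k_0}{1+\omega},\qquad X=\frac1{\theta\beta}\ip{y}{k_1\delta+k_2\zeta},\qquad
V=\frac12\|x'\|^2+\frac\theta2\|\delta\|^2+\frac{\theta K}2\|\zeta\|^2+X,
\]
the function
\[
\W=\mathcal L_t(x,\Lambda)+\frac1\beta\big(V+k_3\ip{u'}{h}\big)
\]
satisfies, for large $\tau$,
\begin{gather}
\gamma Q-C\Big(\frac{\|h\|^2}{\beta}+\epsilon^2R^2\Big)\le \W-g(u)-\epsilon\Psi(u)
\le C\Big(Q+\frac{\|h\|^2}{\beta}+\epsilon^2R^2\Big),\label{W1}\\
\W'\le-\gamma\Delta+o(\epsilon^2)R^2.\label{W2}
\end{gather}
The constants, the function $o(\epsilon^2)$ and the time from which these inequalities hold
do not depend on the trajectory.
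\end{lemma}

\begin{proof}
\textbf{Step 1: choice of $k_0,k_1,k_2$.} We choose $k_0$ so that
\begin{equation}\label{k0}
\lim_{\tau\to\infty}\frac{\kappa^2(1+Km)^2}{4K}<\alpha .
\end{equation}
In case (P1), take $k_0=1/\theta$. Then $(1+Km)^2/K=(1+\theta)^2/(\theta(1+\omega))\to0$. In
the other cases $m\to\bar m=1-\theta\ell$, and the limit of $K$ can be any positive number. As
\[
\inf_{k>0}\frac{(1+k\bar m)^2}{4k}=\max\{\bar m,0\},
\]
condition (P2) or (P3) allows \eqref{k0}. In all cases, take $k_1\in(1,\alpha\theta)$ and
$k_2=\lim(1-Km)$, which is finite. The constant $k_3\in(0,1/2]$ is fixed in Step 4.

\textbf{Step 2: proof of \eqref{W1}.} Since $B^*\nabla f(u)=-\Lambda$, Taylor's formula gives
$f(x)+\ip{\Lambda}{r}=g(u)+O(\|r\|^2)$. Also $\|x\|^2=\|u\|^2+O(R\|r\|+\|r\|^2)$. By \eqref{r},
\[
\mathcal L_t(x,\Lambda)=g(u)+\epsilon\Psi(u)+o(1)Q+O(\epsilon^2R^2).
\]
Next, $|X|\le C\sqrt{1+\omega}\,Q=o(\beta)Q$, and
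$k_3|\ip{u'}{h}|\le\frac14(\|x'\|^2+\|h\|^2)$. These estimates give \eqref{W1}.

\textbf{Step 3: the main dissipation.} Put
\[
D=\|x'\|^2+(1+\omega)\|\delta\|^2+\frac{\|\zeta\|^2}{1+\omega},\qquad
N=\big(D+\beta\epsilon^2R^2\big)^{1/2},
\]
so that $\beta\Delta=D+\beta\|h\|^2$. By \eqref{S2},
$\beta\nabla_x\mathcal L_t(x,\Lambda)=-x''-ax'-\theta\beta A^*\delta$. Also
$\beta\nabla_\lambda\mathcal L_t(x,\Lambda)=\zeta+\delta$. Together with
\eqref{e1}--\eqref{e3}, this gives the identities
\begin{align*}
\beta\big(\mathcal L_t(x,\Lambda)\big)'+\Big(\frac12\|x'\|^2\Big)'
&=-a\|x'\|^2-\theta\beta\ip{\delta}{r'}+\ip{\zeta+\delta}{\Lambda'}+T_1,\\
\Big(\frac\theta2\|\delta\|^2\Big)'
&=\theta\beta\ip{\delta}{r'}+m\|\delta\|^2+\ip{\delta}{\zeta}-\ip{\delta}{\Lambda'},\\
\Big(\frac{\theta K}2\|\zeta\|^2\Big)'
&=-K\|\zeta\|^2+Km\ip{\zeta}{\Lambda'-\delta}+T_2,\\
X'&=\frac{k_1}{\theta}\|Br'\|^2-k_1\|\delta\|^2-k_2\ip{\delta}{\zeta}+T_3,
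\end{align*}
where
\begin{gather*}
T_1=\frac{\beta\epsilon'}2\big(\|x\|^2-\|\Lambda\|^2\big),\qquad
T_2=\theta K\ip{\zeta}{\sigma}+\frac{\theta K'}2\|\zeta\|^2,\\
T_3=-\Big(a+\frac{\beta'}\beta\Big)X-\ip{\rho}{k_1\delta+k_2\zeta}
+\frac1{\theta\beta}\ip{y}{k_1(\delta'-\beta r')+k_2\zeta'} .
\end{gather*}

We claim that each $T_i$ is $o(1)N^2$. From the definitions and \eqref{r},
\begin{gather*}
\|x'\|+\|y\|+\|\Lambda'\|\le CN,\qquad \|\delta\|\,\|\zeta\|\le N^2,\qquad
\|\delta\|+\|\zeta\|+\|\xi\|\le C\sqrt{1+\omega}\,N,\\
\|\rho\|\le C(\|r\|+\epsilon R)\le CN/\sqrt\beta .
\end{gather*}
Since $1/\tau=o(\epsilon)$ and $\omega\epsilon R\le\sqrt{\omega\epsilon}\,N$, we get
\[
\|\sigma\|\le\frac C\tau\big(\|\xi\|+\omega R\big)=o(1)\sqrt{1+\omega}\,N .
\]
Then \eqref{e1} and \eqref{e2} give $\|\delta'-\beta r'\|+\|\zeta'\|\le C(1+\omega)N$. Now
$\epsilon'=o(\epsilon^2)$ yields $|T_1|\le o(\beta\epsilon^2)(R^2+\|r\|^2)=o(1)N^2$. The bound on
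$\sigma$ and $K'=O(K/\tau)$ yield $|T_2|=o(1)N^2$. Finally,
\[
|T_3|\le C\Big(\frac{\sqrt{1+\omega}}{\beta}+\sqrt{\frac{1+\omega}{\beta}}
+\frac{1+\omega}{\beta}\Big)N^2=o(1)N^2
\]
by \eqref{coef}. This proves the claim.

Add the four identities. The terms in $\ip{\delta}{r'}$ and $\ip{\delta}{\Lambda'}$ cancel, and
the coefficient $1-Km-k_2$ of $\ip{\delta}{\zeta}$ tends to zero. Hence
\begin{align*}
\beta\big(\mathcal L_t(x,\Lambda)\big)'+V'
={}&-\Big(a-\frac{k_1}\theta\Big)\|Br'\|^2-(k_1-1+\theta\omega)\|\delta\|^2\\
&-\Big[a\|u'\|^2+K\|\zeta\|^2-(1+Km)\ip{\zeta}{\Lambda'}\Big]+o(1)N^2 .
\end{align*}
By $\|\Lambda'\|\le\kappa\|u'\|$ and \eqref{k0}, the bracket is at least
$\gamma(\|u'\|^2+K\|\zeta\|^2)$. Since $1<k_1<\alpha\theta$, there is $\gamma_0>0$ with
\begin{equation}\label{main}
\beta\big(\mathcal L_t(x,\Lambda)\big)'+V'\le-\gamma_0D+o(1)N^2 .
\end{equation}

\textbf{Step 4: dissipation of $h$.} The definition of $h$ gives
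$\|h'\|\le C(\|u'\|+|\epsilon'|R)$. By \eqref{e4}, $\|u''+\beta h\|\le C\sqrt{(1+\omega)D}\le
C\sqrt{\beta D}$. Young's inequality gives a constant $C_0>0$ such that
\[
\ip{u'}{h}'\le-\frac\beta2\|h\|^2+C_0D+o(1)N^2 .
\]
Take $k_3=\min\{1/2,\gamma_0/(2C_0)\}$. Differentiating the factor $1/\beta$ in $\W$ contributes
at most $C(D+\|h\|^2)/\tau$ to $\beta\W'$. Combining this with \eqref{main}, we obtain
\[
\beta\W'\le-\gamma\big(D+\beta\|h\|^2\big)+o(1)\beta\epsilon^2R^2,
\]
which is \eqref{W2}. Every estimate above holds pointwise in the state, so none depends on the
trajectory.
\end{proof}

We shall mostly use Lemma \ref{LW} in rescaled form. For a number $v$, put
\[
\E=\frac{\W-v}{\epsilon},\qquad \Gamma=\frac{g(u)-v}{\epsilon},\qquad
\Theta=\frac{\Delta}{\epsilon^2}.
\]
Since $\epsilon'/\epsilon=o(\epsilon)$, we have
\begin{gather}
\E'\le\epsilon\big(-\gamma\Theta+o(1)(R^2+|\E|)\big),\label{N1}\\
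\E\le\Psi(u)+\Gamma+C\epsilon(\Theta+R^2).\label{N2}
\end{gather}
Suppose that $v=\min g$, or that $v=g(\bar x)$ and $u$ is close to a local minimizer $\bar x$ of
$g$. Then $v\le g(u-\nabla g(u)/L)\le g(u)-\|\nabla g(u)\|^2/(2L)$. Lemma \ref{Lh}(i) gives
$\|h\|^2\le C(\epsilon\Gamma+\epsilon^2R^2)$, and so, in these two cases,
\begin{equation}\label{N3}
\Gamma\ge0,\qquad \E\ge\Psi(u)+\tfrac34\Gamma+\gamma Q/\epsilon-C\epsilon R^2 .
\end{equation}

The next lemma converts bounds on $Q$ into statements about the original variables.

\begin{lemma}\label{Lmult}
Suppose that Assumption \ref{A} holds, and that $u$, $\Gamma$ and $Q/\epsilon$ are bounded along a
trajectory. Then
\begin{equation}\label{rate}
\|Ax(t)-b\|+|f(x(t))-v|=O\big(t^{-p}+t^{-(p+2q+s)/2}\big).
\end{equation}
If also $Q/\epsilon\to0$, then $\lambda-\Lambda(u)\to0$.
\end{lemma}

\begin{proof}
By \eqref{r}, $\|r\|=O(\epsilon+\sqrt{\epsilon/\beta})$. Since
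$|f(x)-v|\le\epsilon|\Gamma|+C\|r\|$, we get \eqref{rate}.

Let $Q=o(\epsilon)$. Then $\|\delta\|^2\le\beta Q=o(\omega)$, which settles the case $\ell<\infty$.
Suppose that $\omega\to\infty$. Then $\|x'\|=o(\sqrt\omega)$, $\|\xi\|=o(\omega)$, $\rho\to0$ and
$\|\rho'\|\le C(\|x'\|+1)$. By \eqref{e1} and \eqref{e3}, the variable $\hat\delta=\delta+\rho$
satisfies
\[
\hat\delta'=\beta r'-\omega\hat\delta+o(\omega),\qquad y'=-ay-\theta\beta\hat\delta .
\]
Consider
\[
U=\tfrac12\ip{y}{r'}+\tfrac\theta2\|\hat\delta\|^2-\tfrac\epsilon2\ip{y}{\hat\delta}.
\]
As $Br'=A^*y$ and $y=B^*Br'$, the function $U$ is comparable to $\|y\|^2+\|\hat\delta\|^2$.
Differentiation gives
\[
U'=-\Big(a+\frac\omega2\Big)\ip{y}{r'}-\frac{\theta\omega}2\|\hat\delta\|^2+o(\omega)\big(U+\sqrt U\big)
\le-\frac\omega2U+o(\omega).
\]
Hence $U\to0$, and so $\delta\to0$.
\end{proof}

We now prove the selection principle.

\begin{theorem}\label{T1}
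Suppose that Assumption \ref{A} holds, and that either {\rm(L)} holds or $p<(1-q)/2$. Let
$(x,\lambda)$ be a solution of \eqref{S} such that $x$ has relatively compact range. Then
$\Sigma\ne\emptyset$ and
\begin{equation}\label{avg}
\lim_{T\to+\infty}\frac1T\int_T^{2T}\dist\big((x(t),\lambda(t)),\widehat\Sigma\big)^2\,dt=0 .
\end{equation}
If $x(t)$ converges, its limit belongs to $\Sigma$.
\end{theorem}

\begin{proof}
The closure $\mathcal K$ of the range of $u$ is compact, so $R$ and $h$ are bounded. By \eqref{W1},
$\gamma Q-C\le\W\le C(Q+1)$. Then \eqref{W2} gives $\W'\le C-\gamma\W$. Thus $\W$ and $Q$ are
bounded, and $r\to0$ by \eqref{r}. We claim that
\begin{equation}\label{drop}
\W(\tau)-\W(2\tau)=o\big(\tau\epsilon(\tau)^2\big).
\end{equation}

\textbf{Case I:} $p<(1-q)/2$. Here $\tau\epsilon^2\to\infty$, so \eqref{drop} follows from the
boundedness of $\W$.

\textbf{Case II:} (L) holds. Cover $S\cap\mathcal K$ by finitely many open balls with centres
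$z_i\in S$ on which $|g-g(z_i)|\le\|\nabla g\|$. On the rest of $\mathcal K$, $\|\nabla g\|$ has a
positive lower bound. Hence there is a nonempty finite set $\mathcal V\subset\mathbb R$ with
$\dist(g(u),\mathcal V)\le C\|\nabla g(u)\|$ on $\mathcal K$. Since $Q+\|h\|^2$ is bounded,
\eqref{W1} and Lemma \ref{Lh}(i) give $\dist(\W,\mathcal V)\le C(\sqrt\Delta+\epsilon)$. By
\eqref{W2},
\begin{equation}\label{ric}
\W'\le-\gamma\dist(\W,\mathcal V)^2+C\epsilon^2 .
\end{equation}
Thus each level outside $\mathcal V$ can eventually be crossed only downwards, and so the bounded
function $\W$ converges. By \eqref{ric}, its limit $v$ lies in $\mathcal V$. For this $v$, \eqref{ric}
and $\epsilon'/\epsilon=o(\epsilon)$ give constants $C_1,\gamma_1>0$ with
\[
\E'\le\epsilon\,(C_1-2\gamma_1\E^2).
\]
It follows that $\E$ is bounded above. If $\E<-\sqrt{C_1/\gamma_1}$ at some large time, then this
inequality persists and $(1/\E)'\ge\gamma_1\epsilon$ from then on. This contradicts $1/\E<0$ and
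$\int^\infty\epsilon=\infty$. So $\E$ is bounded, that is, $\W=v+O(\epsilon)$. Since
$\tau\epsilon\to\infty$, we obtain \eqref{drop}.

In both cases, integrate \eqref{W2} over $[\tau,2\tau]$. On this interval $\epsilon$ varies by a
bounded factor, so \eqref{drop} gives
\begin{equation}\label{Theta}
\frac1\tau\int_\tau^{2\tau}\Theta\longrightarrow0 .
\end{equation}
If $\tau_n\to\infty$ and $\Theta(\tau_n)\to0$, then $h/\epsilon\to0$ along this sequence. By Lemma
\ref{Lh}(ii), every cluster point of $u(\tau_n)$ lies in $\Sigma\cap\mathcal K$. Such sequences exist by
\eqref{Theta}. This shows that $\Sigma\cap\mathcal K\neq\emptyset$ and proves the last assertion. By
compactness it also shows that, for each $\eta>0$, there is $C_\eta$ such that
\[
\dist(u,\Sigma\cap\mathcal K)^2\le\eta+C_\eta\Theta\quad\text{for large }\tau .
\]
Furthermore, $x-u\to0$, $\|\lambda-\Lambda(u)\|^2\le\theta^2\epsilon\Theta$, and $\Lambda$ is
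Lipschitz. The interval $T\le t\le2T$ corresponds to an interval $[\tau,2^{1-q}\tau]$, on which
$dt/d\tau$ varies by a factor of at most $2$. Hence \eqref{Theta} implies \eqref{avg}.
\end{proof}

\begin{remark}
Let $\dim\X<\infty$ and $s>p-2q$. Then Theorem \ref{T1} holds for $f\in C^2$ with no bound on the
Hessian, for every global solution with bounded $x$. Indeed, multiply $f$ by a smooth cutoff equal to
one on a large ball containing the ranges of $x$ and $u$. Condition (P1) does not involve $\kappa$, and
the proof uses (L) and $\Sigma$ only at points of $\mathcal K$.
\end{remark}

The theorem shows that convergence to a minimal norm pair requires a coincidence.

\begin{corollary}
Under the hypotheses of Theorem \ref{T1}, let $\dim\X<\infty$. Suppose that a trajectory converges to a
minimal norm element $(x^*,\lambda^*)$ of $\Omega$, and that the Morse--Bott condition holds at $x^*$.
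Then $x^*$ is a critical point on $S$ of both $\|u\|^2$ and $\|\Lambda(u)\|^2$.
\end{corollary}

\begin{proof}
The point $x^*$ minimizes the sum of these two functions on $S$. By Theorem \ref{T1} and Lemma
\ref{LSigma}(ii), it is also critical for their difference.
\end{proof}

Boundedness of the trajectories can be checked on the feasible set alone.

\begin{proposition}\label{Pb}
Suppose that Assumption \ref{A} holds and that, for some $\mu,M>0$,
\[
g(u)\ge\mu\|u\|^2-M,\qquad\|\nabla g(u)\|\ge\mu\|u\|-M\qquad(u\in\F).
\]
Then $x$ is bounded along every solution of \eqref{S}.
\end{proposition}

\begin{proof}
Lemma \ref{Lh}(i) gives $\gamma R-C\le\|h\|\le CR$, so $R^2\le C(\Delta+1)$. Since
$|g(u)|+|\Psi(u)|\le CR^2$, \eqref{W1} gives $\gamma(R^2+Q)-C\le\W\le C(\Delta+1)$. Then \eqref{W2} gives
$\W'\le C-\gamma\W$. So $R$ and $Q$ are bounded, and so is $r$ by \eqref{r}.
\end{proof}

Next we show that local minimizers of $\Psi$ do attract, with convergence of the whole trajectory.

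\begin{theorem}\label{T2}
Suppose that Assumption \ref{A} and {\rm(L)} hold and that $\dim\X<\infty$. Let $\bar x$ be a local
solution of \eqref{P} and a strict local minimizer of $\Psi$ on $S$. Assume that some neighbourhood of
$\bar x$ contains no other point of $\Sigma$.
\begin{itemize}
\item[\rm(i)] The initial data for which $(x(t),\lambda(t))\to(\bar x,\Lambda(\bar x))$ form a nonempty
open set. These trajectories satisfy \eqref{rate} with $v=f(\bar x)$.
\item[\rm(ii)] If $\Sigma\subset\{\bar x\}$, every trajectory with bounded $x$ converges to
$(\bar x,\Lambda(\bar x))$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $v=g(\bar x)$ and $\bar\Psi=\Psi(\bar x)$. Choose a closed ball $\mathcal B\subset\F$ centred at $\bar x$
such that \eqref{N3} holds for $u\in\mathcal B$, $\Sigma\cap\mathcal B\subset\{\bar x\}$, and $\Psi>\bar\Psi$ on
$\{u\in\mathcal B:g(u)=v\}\setminus\{\bar x\}$. The last requirement can be met because points near $\bar x$
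with $g=v$ are local minimizers, and hence lie in $S$.

Consider any sequence of states, not necessarily on one trajectory, taken at times $\tau_n\to\infty$ and
with $u_n\in\mathcal B$. Along it, the following two implications hold.
\begin{itemize}
\item[(A)] \emph{If $\limsup\E\le\bar\Psi$, then $u_n\to\bar x$, $\Gamma\to0$ and $Q/\epsilon\to0$.}
By \eqref{N3}, $\Gamma$ is bounded, and each cluster point $z$ of $u_n$ has $g(z)=v$ and
$\Psi(z)\le\bar\Psi$. So $z=\bar x$, and \eqref{N3} gives the rest.
\item[(B)] \emph{If $\Theta\to0$, then $\limsup\E\le\bar\Psi$.} By Lemma \ref{Lh}(ii), the cluster points
of $u_n$ lie in $\Sigma$ and $\nabla g(u_n)=O(\epsilon)$. So $u_n\to\bar x$, and (L) gives $\Gamma\to0$. Now
use \eqref{N2}.
\end{itemize}

By (A), there is $\eta>0$ such that $\E>\bar\Psi+\eta$ whenever $\tau$ is large and $u$ lies on the boundary
of $\mathcal B$ in $\F$. By (B) and \eqref{N1}, for each $\eta_1\in(0,\eta]$ there is $\gamma_1>0$ such that,
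for large $\tau$,
\begin{equation}\label{trap}
u\in\mathcal B,\quad\eta_1\le\E-\bar\Psi\le\eta\qquad\Longrightarrow\qquad\E'\le-\gamma_1\epsilon .
\end{equation}
Call a state \emph{trapped} if $u$ is interior to $\mathcal B$ and $\E<\bar\Psi+\eta$. By the choice of $\eta$
and by \eqref{trap} with $\eta_1=\eta$, there is $\tau_*$ such that a trajectory trapped at some time
$\tau\ge\tau_*$ stays trapped. For such a trajectory, \eqref{trap} and $\int^\infty\epsilon=\infty$ give
$\limsup\E\le\bar\Psi$. Then (A) and Lemma \ref{Lmult} give convergence to $(\bar x,\Lambda(\bar x))$ and the
rate \eqref{rate}.

Conversely, suppose that $x(t)\to\bar x$, or that $x$ is bounded and $\Sigma\subset\{\bar x\}$. By
\eqref{Theta} and the lines after it, there are times $\tau_n\to\infty$ with $\Theta\to0$ and
$u(\tau_n)\to\bar x$. By (B), the trajectory is trapped at $\tau_n$ for large $n$. This proves (ii). It
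also shows that the set in (i) consists exactly of the data whose trajectory is trapped at some time
$\tau\ge\tau_*$. This set is open.

Finally, consider the state $x=\bar x+\epsilon B\Lambda(\bar x)$, $x'=0$, $\lambda=\Lambda(\bar x)$ at a
time $\tau$. It has $u=\bar x$, $Q=0$ and $\|h\|\le C\epsilon$. By \eqref{N2} it is trapped if $\tau$ is
large. So the set is nonempty.
\end{proof}

If the restriction of $f$ to $\F$ is convex, compactness can be dispensed with.

\begin{theorem}\label{T3}
Suppose that Assumption \ref{A} holds, that $g$ is convex and that $S\ne\emptyset$. Assume that $\Psi+Mg$ is
strongly convex on $\F$ for some $M\ge0$, and that either $\kappa<1$ or $f$ is quadratic. Let $x^\sharp$ be
the unique minimizer of $\Psi$ on $S$. Then every solution of \eqref{S} satisfies
\[
\lim_{t\to+\infty}\big\|(x(t),\lambda(t))-(x^\sharp,\Lambda(x^\sharp))\big\|=0,
\]
and \eqref{rate} holds with $v=\min g$.
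\end{theorem}

\begin{proof}
Let $v=\min g$, and let $\mu$ be a modulus of strong convexity of $\widetilde\Psi=\Psi+M(g-v)$. This function
equals $\Psi$ on the closed convex set $S$, so $x^\sharp$ is well defined. For $M\epsilon\le1/2$, the function
$\Phi_\epsilon=\Psi+(g-v)/\epsilon$ is $\mu$-strongly convex, and
\begin{equation}\label{c1}
\Psi(u)+\tfrac12\Gamma\ge\widetilde\Psi(u)\ge\gamma R^2-C .
\end{equation}

\textbf{Step 1: boundedness.} We claim that
\begin{equation}\label{c2}
\epsilon^{-1}\ip{h}{u-x^\sharp}\ge\tfrac12\Gamma+\gamma R^2-C .
\end{equation}
If $f$ is quadratic, then $h/\epsilon=\nabla\Phi_\epsilon(u)$. The left side is then at least
$\Phi_\epsilon(u)-\Psi(x^\sharp)$, and \eqref{c1} applies. If $\kappa<1$, Lemma \ref{Lh}(i) and the convexity of
$g$ bound the left side from below by
\[
\Gamma+\ip{u}{u-x^\sharp}-\kappa\|\Lambda(u)\|\,\|u-x^\sharp\| .
\]
Since $\|\Lambda(u)\|\le\kappa\|u\|+C$, we again obtain \eqref{c2}.

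As $\|h\|/\epsilon\le\sqrt\Theta$, \eqref{c2} and Young's inequality give $\Gamma+R^2\le C(\Theta+1)$. By
\eqref{N2}, \eqref{N3} and \eqref{c1},
\[
\gamma(R^2+\Gamma+Q/\epsilon)-C\le\E\le C(\Theta+1).
\]
Thus \eqref{N1} gives
\begin{equation}\label{c3}
\E'\le\epsilon\big(-\gamma\Theta+o(1)\big),
\end{equation}
and hence $\E'\le\epsilon(C-\gamma\E)$. So $\E$, $u$, $\Gamma$ and $Q/\epsilon$ are bounded, and Lemma
\ref{Lmult} gives \eqref{rate}.

\textbf{Step 2: the limit.} Strong convexity and Lemma \ref{Lh}(ii) yield
\[
\Psi(u)+\Gamma-\Psi(x^\sharp)=\Phi_\epsilon(u)-\Phi_\epsilon(x^\sharp)
\le\frac{\|\nabla\Phi_\epsilon(u)\|^2}{2\mu}\le\frac\Theta\mu+o(1).
\]
By \eqref{N2}, $\E-\Psi(x^\sharp)\le C\Theta+o(1)$. Then \eqref{c3} gives
$\E'\le\epsilon\big(-\gamma(\E-\Psi(x^\sharp))+o(1)\big)$. Since $\int^\infty\epsilon=\infty$, it follows that
$\limsup\E\le\Psi(x^\sharp)$. On the other hand, \eqref{N3}, the first inequality in \eqref{c1} and
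$\nabla\widetilde\Psi(x^\sharp)=\nabla\Psi(x^\sharp)$ give
\[
\E-\Psi(x^\sharp)\ge\ip{\nabla\Psi(x^\sharp)}{u-x^\sharp}+\frac\mu2\|u-x^\sharp\|^2+\gamma\frac Q\epsilon-o(1).
\]
Since $g(u)\to v$, all weak cluster points of $u$ lie in $S$. By the optimality of $x^\sharp$, the inner
product has a nonnegative lower limit. Therefore $u\to x^\sharp$ strongly and $Q/\epsilon\to0$. Lemma
\ref{Lmult} completes the proof.
\end{proof}

For quadratic objectives, the sign of $\|x\|^2-\|\lambda\|^2$ along the KKT set also decides whether the
trajectories stay bounded.

\begin{corollary}\label{Cq}
Suppose that Assumption \ref{A} holds, $\dim\X<\infty$, $f$ is quadratic with Hessian $H$, and \eqref{P} has a
solution. Let $S_0=S-S$ and $J=-B^*H|_{S_0}$.
\begin{itemize}
\item[\rm(i)] If $\|J\|<1$, the conclusions of Theorem \ref{T3} hold.
\item[\rm(ii)] If $\|J\|>1$ and $1$ is not a singular value of $J$, then $x$ is unbounded for all initial data
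outside a proper affine subspace.
\end{itemize}
\end{corollary}

\begin{proof}
Here $G=\nabla^2g$ is positive semidefinite with kernel $S_0$, and
$\ip{\nabla^2\Psi\,w}{w}=\|w\|^2-\|Jw\|^2$ for $w\in S_0$.

(i) The form $\nabla^2\Psi$ is positive definite on $\ker G$. By compactness of the unit sphere,
$\nabla^2\Psi+MG$ is positive definite for large $M$. Theorem \ref{T3} applies.

(ii) Differences of solutions solve \eqref{S} with $f(x)=\frac12\ip{Hx}{x}$ and $b=0$. It suffices to find
one solution of this linear system with unbounded $x$. Take $v=0$. Apply \eqref{W1}, \eqref{W2} and
\eqref{N3} to $n$ times a solution, divide by $n^2$ and let $n\to\infty$. This shows that they hold with
$\|u\|$ in place of $R$.

We have $h=(G+\epsilon\nabla^2\Psi)u$, and we claim that $\|h\|\ge\gamma\epsilon\|u\|$ for small $\epsilon$.
Otherwise there are unit vectors $w_n\to w$ and $\epsilon_n\to0$ with $(G/\epsilon_n+\nabla^2\Psi)w_n\to0$. Then
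$w\in S_0$, and projecting onto $S_0$ gives $(I-J^*J)w=0$, which is excluded. Now \eqref{W2} and \eqref{N3}
give
\[
\W'\le-\gamma\epsilon^2\|u\|^2,\qquad\W\ge-C\epsilon\|u\|^2 .
\]
Hence $\W'\le\gamma_1\epsilon\W$ for some $\gamma_1>0$.

Choose $w\in S_0$ with $\|Jw\|>\|w\|$. At a large time prescribe $x=w+\epsilon BJw$, $x'=0$ and $\lambda=Jw$.
Then $Q=0$, and \eqref{W1} gives $\W\le\epsilon\Psi(w)+C\epsilon^2\|w\|^2<0$. It follows that $\W\to-\infty$, and
so $\|u\|\to\infty$.
\end{proof}

\section{Examples}

The limits in this section are computed exactly from the results above. Throughout, the parameters satisfy
\eqref{par} and $s>p-2q$.

\begin{example}[Selection of the maximal norm]\label{Emax}
Let $\varphi:\mathbb R\to[0,\infty)$ be a convex $C^2$ function that vanishes exactly on $[1,2]$ and has
$\varphi''=1$ outside $[0,3]$. Consider
\[
\min_{x\in\mathbb R^2}\ \varphi(x_1)-2x_1x_2\quad\text{s.t.}\quad x_2=0 .
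\]
Then $\Omega=\{((z,0),2z):1\le z\le2\}$ and $\Psi(z,0)=-\frac32z^2$. Lemma \ref{LSigma}(i) gives
$\Sigma\subset\{(2,0)\}$. By Proposition \ref{Pb} and Theorem \ref{T2}(ii), every trajectory converges to
$((2,0),4)$. This is the element of $\Omega$ of maximal norm, and $(2,0)$ is the solution of maximal norm.

Deleting the term $-2x_1x_2$ does not change the optimization problem. But then $\Psi(z,0)=\frac12z^2$, and the
same argument shows that every trajectory converges to $((1,0),0)$.
\end{example}

\begin{example}[Every solution can be selected]\label{Eany}
Let Assumption \ref{A} hold with $f$ convex, $A\neq0$ and $\ker A\ne\{0\}$. Fix any $\bar x\in S$ and
$\eta\in(0,1)$. Choose unit vectors $e\in\ran A$ and $n\in\ker A$ with $P\bar x=\|P\bar x\|n$, and put
\[
\tilde f(x)=f\big(x-B(Ax-b)\big)-\Big(\eta\ip{n}{x-\bar x}+\frac{\|P\bar x\|}{\eta}\Big)\ip{e}{Ax-b}.
\]
Then $\tilde f=f$ on $\F$ and $\nabla^2\tilde f\succeq-\eta\|A\|I$. For $\tilde f$ we have $\kappa=\eta$ and
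$\Lambda(u)=(\eta\ip{n}{u-\bar x}+\|P\bar x\|/\eta)e$. Thus $\Psi$ is $(1-\eta^2)$-strongly convex and
$\nabla\Psi(\bar x)=0$. By Theorem \ref{T3}, every primal trajectory for $\tilde f$ converges strongly to
$\bar x$.
\end{example}

\begin{example}[The test problem of \cite{ZHF}]
For $\nu\in\mathbb R$, minimize
\[
(x_1-x_2)^2+x_3^2-\nu(x_1+x_2)(x_1-x_2+x_3-2)\quad\text{s.t.}\quad x_1-x_2+x_3=2 .
\]
The case $\nu=0$ is the problem used in the experiments of \cite{ZHF}. For every $\nu$ we have
$S=\{x_1-x_2=1,\ x_3=1\}$. With $z=x_1+x_2$, on $S$,
\[
\|x\|^2=\tfrac12z^2+\tfrac32,\qquad\Lambda=\nu z-2,\qquad\|J\|=\sqrt2\,|\nu| .
\]
By Corollary \ref{Cq}, if $|\nu|<1/\sqrt2$, all trajectories converge to the KKT pair with
$z=-4\nu/(1-2\nu^2)$. If $|\nu|>1/\sqrt2$, almost all trajectories are unbounded.

For $\nu=1/2$ the limit is $((-\frac32,-\frac52,1),-4)$. By comparison, the minimal norm solution is
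$(\frac12,-\frac12,1)$, and the minimal norm KKT pair is $((\frac76,\frac16,1),-\frac43)$.
\end{example}

\begin{example}[An objective that is not convex on $\F$]
Minimize $-\cos x_2-x_3(x_2+x_1/2)$ subject to $x_3=0$. Here $g$ is analytic, and $S$ consists of the lines
$x_2\in\pi\mathbb Z$ in $\F$. The Morse--Bott condition holds on each line, and $\Lambda=x_2+x_1/2$. On each
line, the only critical point of $\Psi$ is its minimizer $x_1=\frac23x_2$.

By Theorem \ref{T1} and Lemma \ref{LSigma}(ii), these points are the only possible limits of $x(t)$. By
Theorem \ref{T2}, each of them with $x_2\in2\pi\mathbb Z$ attracts a nonempty open set of initial data. The KKT
pair of least norm over a given line has $x_1=-\frac25x_2$, so it is never a limit unless $x_2=0$.
\end{example}

\section{Conclusion}

The Tikhonov terms in system \eqref{S} act on the critical points of problem \eqref{P} through the function
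$\|x\|^2-\|\Lambda(x)\|^2$. Minimal norm selection for convex objectives is the special case in which the
multiplier does not depend on the solution. Three questions are not settled here. We do not know whether the
averaged convergence in Theorem \ref{T1} can always be improved to convergence of the trajectory when $f$ is
analytic. We have not shown that almost all trajectories avoid the points of $\Sigma$ that are not local
minimizers. Finally, our energy estimate needs $t^{2q+s}\to\infty$, so the range $s\le-2q$ is not covered.

\end{document}
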